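# Minimax Inverse Regression for Elliptical Functional Data with Arbitrarily Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence rates for functional sliced inverse regression, including its robust version based on Kendall's tau, have relied on moments of the predictor. We show that elliptical predictors of infinite rank need no tail condition, even when each curve is measured at a bounded number of noisy points. Our method divides each curve by the length of five contrasts that annihilate the inverse regression space, and learns these contrasts by a contracting iteration. Under coverage and smoothness conditions, it estimates a $K$-dimensional central subspace from fully observed curves at the Gaussian minimax rate. It also attains the Gaussian minimax rate from $m\ge K+\lceil a\rceil+7$ uniformly sampled points per curve, provided that the scatter operator is of Sobolev type of order $a$ and the overall scale of the measurements has little mass near zero. We further show that the Kendall's tau method targets the central subspace only when that subspace is spanned by eigenfunctions of the scatter operator.

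*Key words and phrases:* dimension reduction, elliptical distribution, heavy tails, minimax rate, sparse functional data, spatial sign.

## 1. Introduction

Sufficient dimension reduction replaces a functional predictor by a few linear functionals that carry its information about a response. The standard tool is sliced inverse regression (Li, 1991), which Ferré and Yao (2003) extended to random functions. For fully observed curves, Chen et al. (2023) found its minimax rate under fourth moment and eigenvalue gap conditions. Jiang et al. (2014) and Yao et al. (2015) treated sparsely observed curves. In the related functional linear model, Yan and Yao (2026a, 2026b) obtained minimax rates from sparse to dense designs. These methods are built on covariances, which heavy-tailed curves may not have.

Solea et al. (2026) proposed R-FSIR, which uses Kendall's tau operators for elliptical predictors. Their main rate result, Theorem 7, still requires $\mathbb E\|X\|^4<\infty$. For smoothness $\nu>1$ (their $\beta$), its best bound is $n^{-b/(2b+3)}$ with $b=\min(1,\nu-1)$, which is never faster than $n^{-1/5}$. Their Theorem 8 covers partially observed curves by assuming a rate for the estimated Kendall's tau operator.

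In finite dimensions, heavy tails can be removed by dividing the predictor by its Mahalanobis norm, as in contour projection (Luo et al., 2009). For a random function this norm is infinite. Moreover, a bounded number of measurements does not determine the radial scale of a curve, and dividing by a rough proxy for that scale creates a bias. This paper removes the bias. Its contributions are the following.

- We identify the population target of R-FSIR, which in general is not the central subspace. We introduce a *partial spatial sign* that has the correct target.
- For fully observed curves with eigenvalues $O(j^{-\alpha})$, we obtain the rate $n^{-\nu/(2\nu+1+1/\alpha)}$ under a coverage condition, whenever $2\nu+1/\alpha>1$. No moment is assumed. The choice $\alpha=1$ is always available and gives a rate faster than $n^{-1/4}$ for every $\nu>1$.
- Our main result concerns $m$ noisy measurements per curve. Under coverage, Sobolev smoothness and a condition on small scales, we attain the Gaussian minimax rate for every $m\ge K+\lceil a\rceil+7$. The curves and the measurement errors may have no finite moment of any positive order.

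Several ingredients are borrowed. Reweighting for dimension reduction goes back to Cook and Nachtsheim (1994), and the least squares view of index models to Li and Duan (1989). Our last step is a projection estimator in the manner of Cardot and Johannes (2010). It forms products from distinct measurements, as in Yao et al. (2005). The lower bounds use a standard hypercube argument (Hall and Horowitz, 2007; Chen et al., 2023). The new elements are the weights and the iteration that learns them.

Section 2 presents the model and the two kinds of spatial sign. Section 3 constructs the estimator, Section 4 gives its rates, and Section 5 discusses implementation and limitations. All proofs are in the Appendix.

## 2. Elliptical random elements and spatial signs

Let $\mathscr H=\oplus_{i=1}^p\mathscr H_i$ be an infinite-dimensional separable Hilbert space. We write $\|\cdot\|$ for its norm and for operator norms, and $|\cdot|$ for Euclidean norms. The orthogonal projection onto $V$ is $P_V$, and $\mathrm{sv}_K$ is the $K$th largest singular value. The model is
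$$X=\mu+SN,\qquad Y=g(\langle\beta_1,X\rangle,\dots,\langle\beta_K,X\rangle,\epsilon).\tag{2.1}$$
Here $S>0$, $N$ and $\epsilon$ are independent. The element $N$ is centered Gaussian with injective covariance $\Sigma=\sum_j\gamma_j\psi_j\otimes\psi_j$, where $\gamma_1\ge\gamma_2\ge\cdots$. Elliptical elements of infinite rank are Gaussian scale mixtures (Boente et al., 2014). The target is the central subspace $\mathcal S=\mathrm{span}(\beta_1,\dots,\beta_K)$.

Normalize the directions by $\langle\beta_k,\Sigma\beta_l\rangle=1(k=l)$, and put
$$B=(\beta_1,\dots,\beta_K):\mathbb R^K\to\mathscr H,\qquad C=\Sigma B,\qquad Z=B^*N,\qquad R=N-CZ.$$
Then $Z\sim\mathcal N(0,I_K)$, $B^*R=0$, and $R$ is independent of $(Z,S,Y)$. We use the dual norms $\|b\|_\Sigma=\|\Sigma^{1/2}b\|$ and $\|f\|_*=\|\Sigma^{-1/2}f\|$, the second also for operators into $\mathscr H$. In particular, $\|C\|_*=1$.

### 2.1 The Kendall's tau covariance operator

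For an independent copy $\tilde X$ of $X$, let
$$T=\mathbb E\{(X-\tilde X)\otimes(X-\tilde X)/\|X-\tilde X\|^2\}.$$
Let $T_{XX|Y}$ be the same operator formed from $\mathbb E(X|Y)$. The population R-FSIR directions are the solutions of $T_{XX|Y}b=xTb$ with $x>0$.

**Proposition 1.** *We have $T=\Sigma\rho(\Sigma)$, where $\rho$ is strictly decreasing on $[0,\gamma_1]$ and $(3\,\mathrm{tr}\,\Sigma)^{-1}\le\rho\le\gamma_3^{-1}$. If $\mathbb E\|X\|<\infty$ and $T_{XX|Y}$ has rank $K$, the R-FSIR directions span $\rho(\Sigma)^{-1}\mathcal S$. This space equals $\mathcal S$ if and only if $\mathcal S$ is spanned by eigenfunctions of $\Sigma$.*

Consequently, Theorem 2 of Solea et al. (2026), which asserts $\mathbb E(X|Y)-\mu\in T\mathcal S$, fails in general. A Gaussian linear model with slope $\psi_1+\psi_2$ and $\gamma_1\ne\gamma_2$ is a counterexample. Their simulations use eigenfunctions as directions, which is the exceptional case. A better analysis of R-FSIR therefore cannot give a general rate for $\mathcal S$, and a different normalization is needed.

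### 2.2 The partial spatial sign

**Definition 1.** Let $\mathcal L:\mathscr H\to\mathbb R^5$ be bounded, linear and onto, with $\mathcal LC=0$. The partial spatial sign of $X$ is $X^{\mathcal L}=(X-\mu)/|\mathcal L(X-\mu)|$. Its covariance operator is denoted by $T_{\mathcal L}$.

The denominator cancels $S$ without involving $Z$. We use five contrasts so that the ratio has four moments.

## 3. Inverse regression with partial spatial signs

### 3.1 Population level

**Theorem 1.** *Under (2.1), for every law of $S$, we have $\mathbb E\|X^{\mathcal L}\|^4<\infty$ and*
$$T_{\mathcal L}B=\mathbb E(|\mathcal LR|^{-2})\,C,\qquad \mathbb E(X^{\mathcal L}|Y)=\mathbb E(|\mathcal LR|^{-1})\,C\,\mathbb E(Z|Y).$$
*In particular, $\mathbb E(X^{\mathcal L}|Y)\in T_{\mathcal L}\mathcal S$.*

The contrasts depend on the unknown range of $C$. We therefore alternate between estimating that range and choosing contrasts that annihilate the estimate. Each curve takes its contrasts from one of $J$ blocks at random. Up to sampling error, each round then multiplies the error by $O(J^{-1/2})$.

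### 3.2 Sample level

Fix a partition of $\mathbb R$ into intervals $I_1,\dots,I_H$, with $H>K$, and let $\ell=\ell(Y)$ be the vector of slice indicators. We consider $n$ independent subjects under two designs.

**Design F.** The curves are fully observed. We form disjoint pairs of subjects, and replace $X$ by $X-\tilde X$ and $\ell$ by $\ell(Y)-\ell(\tilde Y)$. Accordingly, $\mu$ becomes $0$, $S$ becomes $(S^2+\tilde S^2)^{1/2}$, and $N$ becomes the new $X/S$, with $Z$ and $R$ defined from it. We set $\tau=0$ and $m=\infty$.

**Design P.** Here $\mathscr H_i=L_2[0,1]$. We observe $Y$ and the pairs $(t_j,W_j)$, where
$$W_j=X(t_j)+\tau e_j\in\mathbb R^p,\qquad j=1,\dots,m.$$
The $t_j$ are uniform on $[0,1]$ and the $e_j$ are standard normal. These variables, $N$, $\epsilon$ and the pair $(S,\tau)$ are mutually independent. The noise scale $\tau\ge0$ may depend on $S$. This includes exact measurements, errors of fixed variance, and errors that share the heavy tail of the curve.

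In both designs, $|\ell|\le2$ and
$$N\sim\mathcal N(0,\Sigma)\text{ is independent of }(S,\tau),\qquad R\text{ is independent of }(Z,S,\tau,\ell).\tag{3.1}$$
For Design F, this follows by conditioning on the two original scales.

Design P involves smoothness indices $a,s>1/2$. Let $\|\cdot\|_{(u)}$ be the norm of the $L_2$-Sobolev space of order $u$. We fix an orthonormal basis $(\phi_l)$ of $\mathscr H$ such that
$$\|f\|_{(u)}^2\asymp\sum_l l^{2u}\langle f,\phi_l\rangle^2,\qquad 0\le u\le s+2a.\tag{3.2}$$
Sufficiently regular interval wavelets, interleaved over the $p$ components, have this property (Cohen et al., 1993).

Split the data into three nearly equal parts, and let $\mathbb E_n$ denote the average over the observations in use. The estimator uses two subspaces $V_1$ and $V$, specified in Section 4.

**Preliminary estimates.** In Design F, compute $\hat T=\mathbb E_n(X\otimes X/\|X\|^2)$ from the first part, with ordered eigenpairs $(\hat\delta_j,\hat\psi_j)$. Put $\eta=n^{-1/2}$.

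In Design P, put $\eta=n^{-(s+2a)/(2s+4a+1)}$. Take a smallest sup-norm $\eta$-net inside the scalar ball $\{\|f\|_{(s+2a)}\le M\}$, with $M$ as in Section 4. Let the component $\hat\mu^i$ minimize $\mathbb E_n|W_1^i-f(t_1)|$ over this net, using the first part. Subtract $\hat\mu$ from all remaining measurements.

**Contrasts.** Put $q=K+5$. For a number of blocks $J$, each observation receives a linear map $A$ with values in $\mathbb R^q$.

In Design F, divide $\{1,\dots,qJ\}$ into consecutive blocks of size $q$ and choose one uniformly at random. Let $Af=(\hat\delta_j^{-1/2}\langle\hat\psi_j,f\rangle)_{j\in\text{block}}$. Put $\vartheta=1$ and $J_n=\max\{J:\hat\delta_{qJ}\ge1/\log n\}$.

In Design P, put $m_0=q+\lceil a\rceil$ and divide $[0,1]$ into $J$ equal cells. A subject is used only if $t_1,\dots,t_{m_0}$ lie in one cell and are pairwise at least $(m_0^2J)^{-1}$ apart. Choose an $m_0\times q$ matrix $U_0$ with orthonormal columns that annihilate the values at these points of all polynomials of degree less than $a$. Put
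$$Af=\vartheta^{-1}U_0^\top\{f^1(t_j)\}_{j\le m_0},\qquad \vartheta=J^{1/2-a},\qquad J_n=\lceil\log n\rceil.$$

In either design we can compute $AX+\tau\vartheta^{-1}e'$, where $e'\sim\mathcal N(0,I_q)$ is independent of $(A,N,S,\tau,\ell)$. Given a guess $\hat C:\mathbb R^K\to\mathscr H$, choose measurably a $q\times5$ matrix $U$ with orthonormal columns and $U^\top A\hat C=0$. The weight of the observation is
$$w=1/|\xi|,\qquad \xi=U^\top(AX+\tau\vartheta^{-1}e').\tag{3.3}$$

**Surrogate curves.** In Design P, take two disjoint groups $\mathcal T_1,\mathcal T_2$ of $m'=\lfloor(m-m_0)/2\rfloor$ indices larger than $m_0$. Define $X^{(1)}$ and $X^{(2)}$ in the subspace in use by
$$\langle b,X^{(k)}\rangle=\frac1{m'}\sum_{j\in\mathcal T_k}b(t_j)^\top W_j$$
for all $b$ in that subspace. In Design F, let $X^{(1)}=X^{(2)}=X$.

**Iteration.** Divide the second part into $\lceil\log n\rceil$ nearly equal batches, and start from $\hat C=0$. On each batch in turn, use $J=J_n$ and the subspace $V_1$ to compute
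$$\hat G=\mathbb E_n(wX^{(1)}\ell^\top):\mathbb R^H\to\mathscr H.$$
Replace $\hat C$ by $\hat G\hat Q$, where $\hat Q$ holds the $K$ leading right singular vectors of $\hat G$.

**Final regression.** On the third part, use the last $\hat C$, $J=1$ and the subspace $V$. Let $\mathcal V=\mathbb R\times V$ in Design P and $\mathcal V=\{0\}\times V$ in Design F. For $\theta=(\theta_0,b)$, put $u_\theta^{(k)}=\theta_0+\langle b,X^{(k)}\rangle$. For each slice $h$, find $\hat\theta_h=(\hat\theta_{0h},\hat b_h)\in\mathcal V$ such that
$$\mathbb E_n\{(\ell_h-wu^{(1)}_{\hat\theta_h})\,wu^{(2)}_\theta\}=0\quad\text{for all }\theta\in\mathcal V.\tag{3.4}$$
Let $\hat\beta_1,\dots,\hat\beta_K$ be the leading left singular vectors of $(\hat b_1,\dots,\hat b_H)$, and let $\hat{\mathcal S}$ be their span. If a step is undefined, return an arbitrary subspace.

## 4. Asymptotic theory

Fix $M\ge1$, $K$, $H$, $p$ and the smoothness indices. In Theorems 2 and 3, the $O_p$ bounds are uniform over all models satisfying the stated assumptions.

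**Assumption 1.** There is an $H\times K$ matrix $\Lambda$ with $\|\Lambda\|\le1$ such that
$$v^\top\mathbb E(Z\ell^\top\mid\tau/S\le x)\,\Lambda v\ge|v|^2/M$$
for all $v\in\mathbb R^K$ and all $x$ with $\mathbb P(\tau/S\le x)>0$.

This is a coverage condition, and $\Lambda$ need not be known. If $\tau/S$ is independent of $S$, as in Design F, it says only that $\mathrm{sv}_K\mathbb E(Z\ell^\top)\ge1/M$. The classical condition concerns $\mathbb E(SZ\ell^\top)$, which may not exist. For the chosen slices, the two rank conditions agree when $X$ is Gaussian, although they can differ otherwise.

For example, let $Y=g_0(\langle\beta_1,X\rangle)+\epsilon$, where $g_0$ is strictly increasing and $\epsilon$ has a positive density. Then $\mathbb E\{Z1(Y>y)|S\}$ is positive and nondecreasing in $S$. Hence, for every law of $S$, Assumption 1 holds for some $M$ in Design F, and also in Design P if $\tau$ or $\tau/S$ is constant.

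### 4.1 Rates for fully observed curves

Fix any positive sequence $(\underline\gamma_j)$. It serves only to make the bounds uniform.

**Assumption 2.** We have $\mathrm{tr}\,\Sigma\le M$ and $\underline\gamma_j\le\gamma_j\le Mj^{-\alpha}$. For all $t>0$ and $k\le K$,
$$\sum_{j:\gamma_j\le t}\langle\beta_k,\psi_j\rangle^2\le Mt^{2\nu}.$$

Choose $\lambda=n^{-1/(2\nu+1+1/\alpha)}$, $V=\mathrm{span}\{\hat\psi_j:\hat\delta_j\ge\lambda\}$ and $V_1=\mathscr H$.

**Theorem 2.** *In Design F, let Assumptions 1 and 2 hold with $\nu>0$, $\alpha\ge1$ and $2\nu+1/\alpha>1$. Put $r=n^{-\nu/(2\nu+1+1/\alpha)}$. There is a random basis $\tilde\beta_1,\dots,\tilde\beta_K$ of $\mathcal S$ such that*
$$\|P_{\hat{\mathcal S}}-P_{\mathcal S}\|=O_p(r),\qquad\|\hat\beta_k-\tilde\beta_k\|=O_p(r),\qquad\|\hat\beta_k-\tilde\beta_k\|_\Sigma=O_p(\lambda^{1/2}r).\tag{4.1}$$

For a new curve from (2.1), the last bound gives $S^{-1}\langle\hat\beta_k-\tilde\beta_k,X-\mu\rangle=O_p(\lambda^{1/2}r)$. Thus the centered sufficient predictors satisfy a faster bound than the directions.

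Assumption 5 of Solea et al. (2026) implies $\mathrm{ran}\,T_{XX|Y}\subset\mathrm{ran}\,T^{1+\nu}$. When $T_{XX|Y}$ has rank $K$, its range is $\Sigma\mathcal S$, so Proposition 1 gives $\mathcal S\subset\mathrm{ran}\,\Sigma^\nu$. Since $\gamma_j\le\mathrm{tr}\,\Sigma/j$, Assumption 2 follows with $\alpha=1$, and $r=n^{-\nu/(2\nu+2)}$.

When $\gamma_j\asymp j^{-\alpha}$, the coefficient bound $j^{-b}$ of Chen et al. (2023) implies Assumption 2 with $\nu=(b-1/2)/\alpha$. Theorem 2 then gives their rate without moments or eigenvalue gaps. Their result, on the other hand, does not require ellipticity.

**Remark 1.** Suppose that $\mathbb ES^4<\infty$ and that, instead of Assumption 1, $\mathbb E(SZ\ell^\top)$ has rank $K$. Then (4.1) holds for that model with $w\equiv1$ in (3.4). So the improved rate is also available under the classical moment and coverage conditions.

### 4.2 Rates for partially observed curves

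**Assumption 3.** The range of $\Sigma^{1/2}$ is the Sobolev space of order $a$, and $M^{-1}\|f\|_{(a)}\le\|f\|_*\le M\|f\|_{(a)}$. Each of $\|\beta_k\|_{(s)}$, $\|\Sigma\beta_k\|_{(s+2a)}$ and $\|\mu\|_{(s+2a)}$ is at most $M$.

**Assumption 4.** The event $\mathcal E=\{M^{-1}\le S\le M,\ \tau\le M\}$ has probability at least $1/M$, and $\mathbb E(S+\tau)^{-4}\le M$.

Assumption 3 leaves the eigenfunctions of $\Sigma$ unknown. We use the continuous version of $N$, which exists because $a>1/2$.

Assumption 4 does not restrict the decay of the upper tails of $S$ and $\tau$. For suitable $M$, it holds for Student processes with any positive degrees of freedom. It also holds for every law of $S$ when $\tau$ is a positive constant.

Put
$$r=\max\{n^{-s/(2s+2a+1)},\ (nm)^{-s/(2s+4a+1)}\},\qquad D=\lceil r^{-1/s}\rceil,\qquad\lambda=D^{-2a}.\tag{4.2}$$
Let $V$ and $V_1$ be spanned by the first $D$ and the first $\lceil n^{1/(2s+4a+1)}\rceil$ functions $\phi_l$, respectively.

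**Theorem 3.** *In Design P, let $a,s>1/2$ and let Assumptions 1, 3 and 4 hold. Then (4.1) holds with $r$ and $\lambda$ from (4.2), uniformly over all $m\ge K+\lceil a\rceil+7$.*

The rate for fully observed curves, with $\alpha=2a$ and $\nu=s/(2a)$, is reached when $m\gtrsim n^{2a/(2s+2a+1)}$. Stationary Ornstein–Uhlenbeck scatter has $a=1$. With this scatter and a smooth monotone single-index model, Theorem 3 applies to Cauchy curves measured at nine points each.

### 4.3 Minimax lower bounds

**Theorem 4.** *Let $M$ be sufficiently large. Consider either the class of Theorem 2 with $\alpha>1$ and $\underline\gamma_j\le j^{-\alpha}$, or the class of Theorem 3. With the corresponding $r$, there is $c>0$, independent of $n$ and $m$, such that for all large $n$,*
$$\inf_{\hat{\mathcal S}}\ \sup\ \mathbb P(\|P_{\hat{\mathcal S}}-P_{\mathcal S}\|\ge cr)\ge1/2.$$
*This remains true if $X$ is Gaussian, $\tau$ is constant, and $\Sigma$ and the link are known.*

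Within these classes, arbitrarily heavy tails therefore leave the minimax rate unchanged.

## 5. Implementation and limitations

After the preliminary step, the method needs $O(\log n)$ rounds of weighted averaging and singular value decomposition, followed by one linear system for each slice. It does not use the law of $(S,\tau)$. It does use $K$, the smoothness indices and, in Design P, the bound $M$.

The construction is meant to establish rates, and we make no finite-sample claim. In Design P, the location step searches a large net, and the iteration uses only a fraction of order $(\log n)^{1-m_0}$ of the subjects. We do not claim that the threshold $K+\lceil a\rceil+7$ is the smallest possible. We also do not treat outliers generated outside the elliptical model.

## Appendix: Proofs

Constants in $\lesssim$ depend only on the fixed parameters of the class, and never on $n$, $m$ or $J$. The symbol $L_n$ denotes a bound $c(\log n)^c$, with a constant $c$ of the same kind that may change between occurrences.

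### A.1 Proofs of Proposition 1 and Theorem 1

The difference $X-\tilde X$ is a positive multiple of a copy of $N$, so $T=\mathbb E(N\otimes N/\|N\|^2)$. Insert $\|N\|^{-2}=\int_0^\infty e^{-x\|N\|^2}dx$ and integrate the Gaussian coordinates. This gives $T=\Sigma\rho(\Sigma)$ with
$$\rho(\gamma)=\int_0^\infty(1+2x\gamma)^{-1}\prod_j(1+2x\gamma_j)^{-1/2}dx,$$
as in the finite-dimensional formula of Dürre et al. (2016). The integrand decreases strictly in $\gamma$. For $\gamma\in[0,\gamma_1]$ it lies between $e^{-3x\,\mathrm{tr}\Sigma}$ and $(1+2x\gamma_3)^{-3/2}$, which proves the bounds on $\rho$.

Since $\mathbb E(X|Y)-\mu=C\,\mathbb E(SZ|Y)$, the rank condition gives $\mathrm{ran}\,T_{XX|Y}=\Sigma\mathcal S$. The R-FSIR directions thus span $T^{-1}\Sigma\mathcal S=\rho(\Sigma)^{-1}\mathcal S$. A finite-dimensional space is invariant under the self-adjoint operator $\rho(\Sigma)$ exactly when it is spanned by eigenvectors of $\rho(\Sigma)$. These are the eigenvectors of $\Sigma$, because $\rho$ is injective. This proves Proposition 1.

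For Theorem 1, write $X^{\mathcal L}=(CZ+R)/|\mathcal LR|$. The vector $\mathcal LR=\mathcal LN$ has a bounded density on $\mathbb R^5$, so $|\mathcal LR|^{-1}\in L_{9/2}$. Hölder's inequality gives the fourth moment. Both identities follow from $B^*X^{\mathcal L}=Z/|\mathcal LR|$, the symmetry of $R$, and its independence from $(Z,Y)$. ∎

### A.2 The preliminary estimates

From now on, in Design P, $X$ and $\mu$ denote the curve and its location after subtraction of $\hat\mu$. Expectations are conditional on the first part of the data and refer to a subject that is used. Selection of subjects affects only the law of $A$, which is independent of $(N,S,\tau,\ell)$. Put $D=\dim V$ and $\chi=1+(m\lambda)^{-1}$.

**Lemma 1.** *On an event of probability tending to one, $J_n\to\infty$ and $\|\mu\|\lesssim\eta$. In Design P, also $\sup_t|\mu(t)|\lesssim1$. On this event, for $J\in\{1,J_n\}$,*
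$$\mathrm{cov}(AN|A)\asymp I_q,\qquad\mathbb E|Af|^2\lesssim J^{-1}\|f\|_*^2,\qquad\mathbb E|Af|^2\le L_n\|f\|^2,\tag{A.1}$$
$$\|b\|_\Sigma^2\gtrsim\lambda\|b\|^2\text{ on }V,\qquad\|b\|_\Sigma^2\lesssim\lambda\|b\|^2\text{ on }V^\perp,\qquad\|(I-P_V)B\|\lesssim r,\tag{A.2}$$
$$(D+1)\chi/n\lesssim\lambda r^2,\qquad(D+1)^2\chi^2/n\to0,\qquad L_n\eta=o(\lambda^{1/2}r),\tag{A.3}$$
$$\|P_{V_1}f\|_*\lesssim\|f\|_*,\qquad\|(I-P_{V_1})C\|\lesssim\eta.\tag{A.4}$$

*Proof for Design F.* Each summand of $\hat T$ has Hilbert–Schmidt norm one. Hence $\|\hat T-T\|\le n^{-1/2}\log n$ with probability tending to one, and we work on this event. Proposition 1 gives $T\asymp\Sigma$. Weyl's inequality and $\gamma_j\ge\underline\gamma_j$ give $J_n\to\infty$.

Let $\mathbf A$ stack the maps of all $J$ blocks. Then $\mathbf A\hat T\mathbf A^*=I$ and $\|\mathbf A\|^2\le\log n$, so $\mathbf A\Sigma\mathbf A^*\asymp I$. Since $\mathbb E|Af|^2=|\mathbf Af|^2/J$, (A.1) follows.

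Both $\lambda$ and $\lambda^\nu$ exceed $n^{-1/2}$ by a power of $n$. In particular, $\|\hat T-T\|\le\lambda/2$. This gives the first two parts of (A.2) and $D\lesssim\lambda^{-1/\alpha}$.

For $t\ge2\lambda$, the $\sin\Theta$ inequality of Davis and Kahan (1970) gives
$$\|(I-P_V)1_{(t,\infty)}(T)\|\le\|\hat T-T\|/(t-\lambda).$$
Assumption 2 and Proposition 1 give $\|1_{[0,t]}(T)B\|\lesssim t^\nu$. Splitting the spectrum of $T$ dyadically, we get
$$\|(I-P_V)B\|\lesssim\lambda^\nu+\|\hat T-T\|\sum_{k\ge1:\,2^k\lambda\le1}(2^k\lambda)^{\nu-1}\lesssim\lambda^\nu+L_nn^{-1/2}\max(1,\lambda^{\nu-1})\lesssim r.$$
The identity $\lambda r^2=\lambda^{-1/\alpha}/n$ and the bound $D\lesssim\lambda^{-1/\alpha}=o(n^{1/2})$ give (A.3). Finally, (A.4) is trivial.

*Proof for Design P.* For any finite linear combination $u$ of point evaluations,
$$\mathrm{var}\{u(N)\}=\sup\{u(f)^2:\|f\|_*\le1\}.\tag{A.5}$$
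Sobolev embedding and constant test functions show that $\mathrm{var}\,N^i(t)\asymp1$.

We first treat the location. Let $\mu_0$ be its original value. Given $t_1$, the error $W_1^i-\mu_0^i(t_1)$ is symmetric. By Assumption 4, its density is bounded above, and bounded below on bounded sets. For $f$ in the net, the loss difference
$$d_f=|W_1^i-f(t_1)|-|W_1^i-\mu_0^i(t_1)|$$
therefore satisfies $|d_f|\lesssim1$ and $\mathbb Ed_f^2\le\|f-\mu_0^i\|^2\asymp\mathbb Ed_f$.

The logarithm of the size of the net is $O(\eta^{-1/(s+2a)})=O(n\eta^2)$ (Birman and Solomjak, 1967). Bernstein's inequality and a union bound give, with probability tending to one,
$$|\mathbb E_nd_f-\mathbb Ed_f|\le\tfrac12\mathbb Ed_f+O(\eta^2)$$
throughout the net. Comparison with a net point within $\eta$ of $\mu_0^i$ yields $\|\hat\mu^i-\mu_0^i\|\lesssim\eta$. Both functions lie in the Sobolev ball, so their difference is uniformly bounded.

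We next prove (A.1). The Bramble–Hilbert inequality, which also holds for fractional orders (Dupont and Scott, 1980), combines with Sobolev embedding and rescaling to give, on each cell $I$,
$$\inf_{\deg\pi<a}\ \sup_I|f^1-\pi|\lesssim\vartheta\,|f^1|_{a,I}.$$
Here $\pi$ is a polynomial and $|\cdot|_{a,I}$ is the Sobolev seminorm on $I$. Thus $|Af|\lesssim|f^1|_{a,I}$. The selected cell is uniform, and $\sum_I|f^1|_{a,I}^2\lesssim\|f\|_*^2$. This proves the second part of (A.1) and, by (A.5), the upper covariance bound.

For the lower covariance bound, take a unit vector $v$. Let $\varphi$ be smooth and supported in $(-1/2,1/2)$, with $\varphi(0)=1$. Define
$$f^1(t)=\vartheta\sum_{j\le m_0}(U_0v)_j\,\varphi\{m_0^2J(t-t_j)\},$$
and let the other components vanish. Then $\|f\|_*\lesssim1$ and $v^\top Af=1$, so (A.5) applies. A subject is used with probability of order $J^{1-m_0}$. Hence $\mathbb E|Af|^2\lesssim\vartheta^{-2}J^{m_0-1}\|f\|^2$, which completes (A.1).

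Assumption 3, (3.2) and duality give
$$\|f\|_*^2\asymp\sum_l l^{2a}\langle f,\phi_l\rangle^2,\qquad\|b\|_\Sigma^2\asymp\sum_l l^{-2a}\langle b,\phi_l\rangle^2.$$
These relations and the smoothness of $B$ and $C$ yield (A.2) and (A.4).

Finally, $D^{2s+2a+1}\lesssim n$ and $D^{2s+4a+1}\lesssim nm$. The first part of (A.3) follows. So does $D^2/n+D^{4a+2}/(nm^2)\to0$, because $s>1/2$. The third part holds because $\lambda^{1/2}r\gtrsim n^{-(s+a)/(2s+2a+1)}$, which exceeds $\eta$ by a power of $n$. ∎

### A.3 Comparison with an ideal weight

We work on the event of Lemma 1. Fix $\hat C$ and $J\in\{1,J_n\}$. Let $Z'\sim\mathcal N(0,I_K)$ be independent of everything else, and define
$$\xi_0=U^\top\{SA(CZ'+R)+\tau\vartheta^{-1}e'\},\qquad w_0=1/|\xi_0|,$$
$$d=\xi-\xi_0=U^\top A\mu+S\,U^\top AC(Z-Z').$$
By (3.1), the weight $w_0$ has two properties.

- (I) The vector $Z$ is independent of $(w_0,S)$.
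- (II) Reversing the signs of $(R,Z',e')$ preserves the joint law and leaves $(w_0,Z,S,\ell)$ unchanged.

Put $\zeta=S+\tau/\vartheta$. Let $\kappa=1/\zeta$ in Design P and $\kappa=0$ in Design F. Since $\vartheta\le1$, we have $\mathbb E\kappa^4\le M$. Also put
$$\varrho=\kappa|A\mu|+\|U^\top AC\|,\qquad\bar\omega=\mathbb E(Sw_0),\qquad\Omega=\mathbb E(Sw_0Z\ell^\top).$$

**Lemma 2.** *(a) We have $|w-w_0|\le|d|ww_0$. Conditionally on $(S,\tau,A)$, for each fixed $k<\infty$,*
$$\|w\|_{L_{9/2}}+\|w_0\|_{L_{9/2}}\lesssim1/\zeta,\qquad\mathbb Ew_0\asymp1/\zeta,\qquad\|d\|_{L_k}\lesssim\zeta\varrho.$$
*(b) We have $\mathbb E(w_0SN\ell^\top)=C\Omega$ and*
$$\bar\omega/M\le\mathrm{sv}_K\Omega\le\|\Omega\|\le2\bar\omega,\qquad\bar\omega\asymp\mathbb E(S/\zeta)\gtrsim\vartheta.$$

*Proof.* The first claim is the triangle inequality. Conditionally on $(S,\tau,A)$, both $\xi$ and $\xi_0$ are Gaussian with covariance $S^2\Gamma+\tau^2\vartheta^{-2}I_5$, where $\Gamma=U^\top\mathrm{cov}(AN|A)U\asymp I_5$. Their densities are $O(\zeta^{-5})$, which gives the $L_{9/2}$ bounds. Since $\xi_0$ is centered, Jensen's inequality gives the lower bound on the mean of $w_0$. The bound on $d$ follows from its definition.

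The identity in (b) follows from (II). By (3.1), $\mathbb E(Sw_0|Z,S,\tau,\ell)=\omega(\tau/S)$, where
$$\omega(x)=\mathbb E\{G^\top(\Gamma+x^2\vartheta^{-2}I_5)G\}^{-1/2}$$
and $G\sim\mathcal N(0,I_5)$ is independent of $A$. This function is continuous and nonincreasing, and it tends to zero at infinity. It is therefore a mixture of indicators of intervals $[0,x]$. Integrating Assumption 1 over this mixture gives $v^\top\Omega\Lambda v\ge\bar\omega|v|^2/M$, and hence the lower bound on $\mathrm{sv}_K\Omega$.

The upper bound follows from (I) and $|\ell|\le2$. The bounds on $\bar\omega$ follow from (a), using $\zeta=S$ in Design F and the event $\mathcal E$ in Design P. ∎

Below, we apply Hölder's inequality conditionally on $(S,\tau,A)$ to products containing at most four weights. This is permitted because $4/(9/2)<1$ and all other factors have conditional moments of every order.

### A.4 The iteration contracts

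Call $\hat C$ *$(x,y)$-accurate* if, for some $K\times K$ matrix $Q$,
$$C=\hat CQ+E_1+E_2,\qquad\|E_1\|_*\le x,\qquad\|E_2\|\le y.$$
The first error will carry the bias, and the second the sampling and truncation errors. Since $U^\top A\hat C=0$, (A.1) gives
$$\Delta:=(\mathbb E\|U^\top AC\|^2)^{1/2}\lesssim J^{-1/2}x+L_ny,\qquad(\mathbb E|A\mu|^2)^{1/2}\le L_n\eta.\tag{A.6}$$

**Lemma 3.** *With probability tending to one, the last iterate is $(L_n\eta,L_n\eta)$-accurate.*

*Proof.* The starting value is $(1,0)$-accurate. Condition on the earlier batches, and suppose that $\hat C$ is $(x,y)$-accurate with $x\le1$ and $y\le L_n\eta$. Then $\Delta=o(1)$. By Lemma 2(b),
$$\mathbb E(wX\ell^\top)=C\Omega+\mathbb E\{(w-w_0)SN\ell^\top\}+\mathbb E(w\mu\ell^\top).\tag{A.7}$$
The last term vanishes in Design F and has norm $O(\eta\,\mathbb E\kappa)=O(\eta)$ in Design P.

For $b\in\mathscr H$, Lemma 2(a) gives
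$$\mathbb E\{|w-w_0|\,S|\langle b,N\rangle|\}\lesssim\mathbb E(S\varrho/\zeta)\|b\|_\Sigma\lesssim(\bar\omega\Delta+L_n\eta)\|b\|_\Sigma.$$
The last step uses the independence of $A$ from $(S,\tau)$. By duality, the middle term of (A.7) has $\|\cdot\|_*$-norm $O(\bar\omega\Delta+L_n\eta)$.

The mean of $\hat G$ is $P_{V_1}\mathbb E(wX\ell^\top)$. In Design F, $\mathbb E\|wX\|^2\lesssim1$. In Design P, Jensen's inequality and Lemma 2(a) give
$$\mathbb E(w^2\langle\phi_l,X^{(1)}\rangle^2)\le\int|\phi_l(t)|^2\,\mathbb E\{w^2(|X(t)|^2+\tau^2)\}\,dt\lesssim\mathbb E(1+\kappa)^2\lesssim1.$$
Thus $\mathbb E\|wX^{(1)}\|^2\lesssim n\eta^2$ in both designs. A binomial tail bound shows that the batch contains at least $n/L_n$ usable observations, except with probability $o(\log^{-2}n)$. Chebyshev's inequality then gives
$$\|\hat G-P_{V_1}\mathbb E(wX\ell^\top)\|\le L_n\eta$$
with probability at least $1-2\log^{-2}n$.

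Combining these bounds with (A.4) and $1/\bar\omega\le L_n$, we obtain
$$\hat G/\bar\omega=C\bar\Omega+E_1'+E_2',\qquad\|E_1'\|_*\lesssim\Delta+L_n\eta,\qquad\|E_2'\|\le L_n\eta,$$
where $\bar\Omega=\Omega/\bar\omega$. In particular, $E'=E_1'+E_2'$ has norm $o(1)$.

Since $B^*C=I_K$, we have $\mathrm{sv}_KC\ge1/\|B\|\gtrsim1$. Two applications of Weyl's inequality give
$$\mathrm{sv}_K(C\bar\Omega\hat Q)\ge\mathrm{sv}_K(\hat G/\bar\omega)-\|E'\|\ge\mathrm{sv}_K(C\bar\Omega)-2\|E'\|\gtrsim1.$$
As $\|C\|\lesssim1$, the matrix $\bar\Omega\hat Q$ has a bounded inverse, and
$$C=(\hat G\hat Q/\bar\omega-E_1'\hat Q-E_2'\hat Q)(\bar\Omega\hat Q)^{-1}.$$
The new iterate is therefore $(x',y')$-accurate with
$$x'\le cJ_n^{-1/2}x+L_n(y+\eta),\qquad y'\le L_n\eta.$$

The bound on $y'$ does not involve $(x,y)$, so the logarithmic factors do not accumulate. For large $n$, we have $cJ_n^{-1/2}\le e^{-1}$, and the induction hypothesis is preserved. After $\lceil\log n\rceil$ rounds, $x\le n^{-1}+L_n\eta$. The total failure probability is $O(1/\log n)$. ∎

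### A.5 Proofs of Theorems 2 and 3

Condition on the first two parts of the data, on the events of Lemmas 1 and 3. Now $J=\vartheta=1$, so $\bar\omega\asymp1$ and $\mathbb E(S^2w_0^2)\asymp1$. By (A.6), $\Delta\le L_n\eta$. With probability tending to one, the number of observations used in (3.4) is of order $n$. We condition on that number as well.

For $\theta=(\theta_0,b)\in\mathbb R\times\mathscr H$, with $\theta_0=0$ in Design F, put
$$\bar\theta_0=\theta_0+\langle b,\mu\rangle,\qquad u_\theta=\theta_0+\langle b,X\rangle=\bar\theta_0+S\langle b,N\rangle,$$
$$[\theta]^2=\bar\theta_0^2+\|b\|_\Sigma^2,\qquad[\theta]_m^2=[\theta]^2+\|b\|^2/m.$$
Given $(S,\tau,A)$, each $L_k$ norm of $u_\theta$ is $O\{\zeta(1+\kappa)[\theta]\}$.

*Step 1: the quadratic form.* We claim that
$$\mathbb E(wu_\theta)^2\asymp[\theta]^2.\tag{A.8}$$
The upper bound follows from Lemma 2(a). In Design P, the lower bound follows from
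$$[\theta]\lesssim\mathbb E(1_{\mathcal E}|u_\theta|)\le\{\mathbb E(wu_\theta)^2\}^{1/2}\{\mathbb E(1_{\mathcal E}|\xi|^2)\}^{1/2},$$
because the last factor is bounded. In Design F, $wu_\theta$ does not depend on $S$, and the same argument applies with $S=1$.

*Step 2: the target.* Define $\theta_h^*=(\theta_{0h}^*,b_h^*)$ by
$$(b_1^*,\dots,b_H^*)=B^\circ:=\frac{B\Omega}{\mathbb E(S^2w_0^2)},\qquad\bar\theta_{0h}^*=\frac{\mathbb E(w_0\ell_h)}{\mathbb Ew_0^2},$$
with zero intercept in Design F. Lemma 2 and $\mathrm{sv}_KB\ge\|\Sigma\|^{-1/2}$ show that $B^\circ$ has range $\mathcal S$ and $\mathrm{sv}_KB^\circ\gtrsim1$. Also, $[\theta_h^*]+\|b_h^*\|\lesssim1$.

For every $\theta$,
$$\mathbb E\{(\ell_h-w_0u_{\theta_h^*})\,w_0u_\theta\}=0.$$
To verify this, write $u_\theta=\bar\theta_0+S(C^*b)^\top Z+S\langle b,R\rangle$. Since $b_h^*\in\mathcal S$, the variable $u_{\theta_h^*}$ has no term in $R$. The contribution of $\langle b,R\rangle$ therefore vanishes by (II). The cross products between the intercept and $Z$ vanish by (I). The remaining terms cancel by the definition of $\theta_h^*$.

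Now replace $w_0$ by $w$, and use $|w^2-w_0^2|\le|d|ww_0(w+w_0)$. Lemma 2(a) gives
$$|\mathbb E\{(\ell_h-wu_{\theta_h^*})\,wu_\theta\}|\lesssim\mathbb E\{(1+\kappa)^2\varrho\}[\theta]\le L_n\eta\,[\theta].\tag{A.9}$$
The last step uses (A.6), $\mathbb E\kappa^3\lesssim1$, and the independence of $A$ from $\kappa$.

*Step 3: second moments.* Let $\theta,\theta'\in\mathcal V$. In Design P, condition on $(X,S,\tau,\ell)$ and the first $m_0$ times and measurements. Then $u^{(1)}_{\theta'}$ and $u^{(2)}_\theta$ are independent, with means $u_{\theta'}$ and $u_\theta$. The conditional second moment of $u_\theta^{(k)}$ is at most
$$u_\theta^2+\frac1{m'}\int|b(t)|^2\{|X(t)|^2+\tau^2\}\,dt.$$
We have $m'\gtrsim m$, because $m\ge m_0+2$. By Minkowski's inequality, each $L_k$ norm of this expression, given $(S,\tau,A)$, is $O\{\zeta^2(1+\kappa)^2[\theta]_m^2\}$. In Design F, the same bound holds with the integral omitted. Lemma 2(a) and $\mathbb E\kappa^4\le M$ yield
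$$\mathbb E(wu^{(2)}_\theta)^2\lesssim[\theta]_m^2,\qquad\mathbb E(w^2u^{(1)}_{\theta'}u^{(2)}_\theta)^2\lesssim[\theta']_m^2[\theta]_m^2.\tag{A.10}$$

*Step 4: solving the equations.* Choose a basis $(\theta^j)$ of $\mathcal V$ that is orthonormal for the inner product $\mathbb E(w^2u_\theta u_{\theta'})$. By (A.2) and (A.8), $[\theta^j]_m^2\lesssim\chi$. In this basis, the matrix $\hat\Psi$ of the system (3.4) has mean $I$. By (A.10) and (A.3),
$$\mathbb E\|\hat\Psi-I\|_{\mathrm{HS}}^2\lesssim(D+1)^2\chi^2/n\to0.$$
Thus $\|\hat\Psi^{-1}\|\le2$ with probability tending to one.

Let $\theta_h^V\in\mathcal V$ have slope $P_Vb_h^*$ and the same value of $\bar\theta_0$ as $\theta_h^*$. By (A.2), $[\theta_h^V-\theta_h^*]\lesssim\lambda^{1/2}r$ and $[\theta_h^V]_m\lesssim1$. The coordinate vector of $\hat\theta_h-\theta_h^V$ is $\hat\Psi^{-1}$ times the vector with entries
$$\mathbb E_n\{(\ell_h-wu^{(1)}_{\theta_h^V})\,wu^{(2)}_{\theta^j}\}.$$
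By (A.8) and (A.9), the mean of this vector has length $O(\lambda^{1/2}r+L_n\eta)$. By (A.10), its total variance is $O\{(D+1)\chi/n\}$. Hence (A.3) gives $[\hat\theta_h-\theta_h^V]=O_p(\lambda^{1/2}r)$. Another application of (A.2) gives
$$\|\hat b_h-b_h^*\|=O_p(r),\qquad\|\hat b_h-b_h^*\|_\Sigma=O_p(\lambda^{1/2}r).$$

Let $\hat\sigma_k$ and $\hat v_k$ be the singular values and right singular vectors of $\hat B^\circ=(\hat b_1,\dots,\hat b_H)$. Then $\hat\sigma_K\gtrsim1$ with probability tending to one, and $\hat\beta_k=\hat B^\circ\hat v_k/\hat\sigma_k$. Set $\tilde\beta_k=B^\circ\hat v_k/\hat\sigma_k\in\mathcal S$. The last two bounds of (4.1) follow.

The $\hat\beta_k$ are orthonormal, so the $\tilde\beta_k$ form a basis of $\mathcal S$ with probability tending to one; otherwise choose any basis. As the two subspaces have equal dimension,
$$\|P_{\hat{\mathcal S}}-P_{\mathcal S}\|=\|(I-P_{\mathcal S})P_{\hat{\mathcal S}}\|=O_p(r).\qquad∎$$

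For Remark 1, take $w=w_0=1$ and $\Omega=\mathbb E(SZ\ell^\top)$. Pairing doubles this matrix and so preserves its rank. The left side of (A.9) is zero, while (A.8) and (A.10) follow from $\mathbb ES^4<\infty$. Step 4 then applies unchanged.

### A.6 Proof of Theorem 4

Take $\mu=0$, $S=1$ and $\Sigma=\sum_l l^{-2a}\phi_l\otimes\phi_l$. In Design P, take $\tau=1$. In Design F, use any orthonormal basis and set $a=\alpha/2$, $s=\alpha\nu$ and $m=\infty$. Then (4.2) gives the relevant $r$ in both designs. Let $D=\lceil r^{-1/s}\rceil$, which exceeds $K$ for large $n$.

For a small constant $\varepsilon>0$ and $z\in\{-1,1\}^D$, define
$$b_z=\varepsilon D^{-s-1/2}\sum_{l=1}^Dz_l\phi_{D+l},\qquad\beta_1^z=(1-\|b_z\|_\Sigma^2)^{1/2}\phi_1+b_z,$$
and let $\beta_k=k^a\phi_k$ for $2\le k\le K$. These directions are $\Sigma$-orthonormal, and $\|b_z\|_\Sigma$ does not depend on $z$. Each direction satisfies $\sum_l l^{2s}\langle\beta,\phi_l\rangle^2\lesssim1$. So Assumption 2, or Assumptions 3 and 4, hold for large $M$.

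Let $Y^\circ=Z+\epsilon^\circ$, where $\epsilon^\circ\sim\mathcal N(0,I_K)$ is independent noise. Fix $y_0,\dots,y_K$ in distinct slices. Draw $k$ uniformly from $\{1,\dots,K\}$, and set $Y=y_k$ if $Y_k^\circ>0$ and $Y=y_0$ otherwise. For $k\ge1$, $\mathbb E\{Z1(Y=y_k)\}$ is $(2K\sqrt\pi)^{-1}$ times the $k$th unit vector. Pairing multiplies it by $\sqrt2$. Thus Assumption 1 holds in both designs.

The data from one subject are a randomized function of $(X,Y^\circ)$. The Kullback–Leibler divergence between the models $z$ and $z'$ is therefore at most
$$\tfrac12\|b_z-b_{z'}\|_\Sigma^2\le2\varepsilon^2D^{-2s-2a}.$$

Design P admits a second bound. Given the times, $(W_1,\dots,W_m,Y^\circ)$ is centered Gaussian with covariance $\Xi_z\succeq I$. Only the covariances between the $W_j$ and $Y_1^\circ$ depend on $z$. The sum of the divergences in the two directions equals
$$\tfrac12\mathrm{tr}\{\Xi_z^{-1}(\Xi_z-\Xi_{z'})\Xi_{z'}^{-1}(\Xi_z-\Xi_{z'})\}\le\tfrac12\|\Xi_z-\Xi_{z'}\|_{\mathrm{HS}}^2.$$
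The mean of the right side over the times is $m\|\Sigma(b_z-b_{z'})\|^2\le4\varepsilon^2mD^{-2s-4a}$. In either design, the divergence for the whole sample is thus at most
$$4\varepsilon^2nD^{-2s-2a}\min(1,mD^{-2a})\le4\varepsilon^2D.$$

The Varshamov–Gilbert lemma provides at least $2^{D/8}$ sign vectors with pairwise Hamming distances at least $D/8$ (Tsybakov, 2009, Lemma 2.9). The corresponding $\beta_1^z$ have a common bounded norm and are orthogonal to $\beta_2,\dots,\beta_K$. For small $\varepsilon$, their mutual inner products are positive. Hence their central subspaces satisfy
$$\|P_{\mathcal S_z}-P_{\mathcal S_{z'}}\|\ge\frac{\|b_z-b_{z'}\|}{2\|\beta_1^z\|}\gtrsim\varepsilon D^{-s}\gtrsim\varepsilon r.$$
By Fano's inequality, every test among these models has maximal error probability at least
$$1-\frac{4\varepsilon^2D+\log2}{(D/8)\log2}\ge\frac12$$
for small $\varepsilon$ and large $n$. Applying this to the test that selects the subspace nearest to $\hat{\mathcal S}$ proves the theorem. ∎

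## References

Birman, M. S. and M. Z. Solomjak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik 2*, 295–317.

Boente, G., M. Salibián Barrera, and D. E. Tyler (2014). A characterization of elliptical distributions and some optimality properties of principal components for functional data. *Journal of Multivariate Analysis 131*, 254–264.

Cardot, H. and J. Johannes (2010). Thresholding projection estimators in functional linear models. *Journal of Multivariate Analysis 101*, 395–408.

Chen, R., S. Tian, D. Huang, Q. Lin, and J. S. Liu (2023). On the optimality of functional sliced inverse regression. arXiv:2307.02777.

Cohen, A., I. Daubechies, and P. Vial (1993). Wavelets on the interval and fast wavelet transforms. *Applied and Computational Harmonic Analysis 1*, 54–81.

Cook, R. D. and C. J. Nachtsheim (1994). Reweighting to achieve elliptically contoured covariates in regression. *Journal of the American Statistical Association 89*, 592–599.

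Davis, C. and W. M. Kahan (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis 7*, 1–46.

Dupont, T. and R. Scott (1980). Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation 34*, 441–463.

Dürre, A., D. E. Tyler, and D. Vogel (2016). On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. *Statistics & Probability Letters 111*, 80–85.

Ferré, L. and A.-F. Yao (2003). Functional sliced inverse regression analysis. *Statistics 37*, 475–488.

Hall, P. and J. L. Horowitz (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics 35*, 70–91.

Jiang, C.-R., W. Yu, and J.-L. Wang (2014). Inverse regression for longitudinal data. *The Annals of Statistics 42*, 563–591.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association 86*, 316–327.

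Li, K.-C. and N. Duan (1989). Regression analysis under link violation. *The Annals of Statistics 17*, 1009–1052.

Luo, R., H. Wang, and C.-L. Tsai (2009). Contour projected dimension reduction. *The Annals of Statistics 37*, 3743–3778.

Solea, E., E. Christou, and J. Song (2026). Robust inverse regression for multivariate elliptical functional data. *Statistica Sinica 36*, 1023–1042. Numbering follows preprint SS-2023-0341.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yan, S. and F. Yao (2026a). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

Yan, S. and F. Yao (2026b). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., E. Lei, and Y. Wu (2015). Effective dimension reduction for sparse functional data. *Biometrika 102*, 421–437.

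Yao, F., H.-G. Müller, and J.-L. Wang (2005). Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association 100*, 577–590.
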